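\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\m{\mathfrak{m}}
\def\ii{\mathrm{i}}
\newcommand*\der{\mathop{}\!\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Explorer Jumps and the Failure of Convergence\\ in Treasure Search Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Treasure Search Optimization (TSO) couples jump-diffusing explorers to a hunter that follows their Gibbs-weighted average. Its mean-field dynamics has been interpreted formally as descent of a smoothed free energy. We show that, at a given weight parameter $\alpha$, this dynamics converges for all asymptotically quadratic objectives in all dimensions if and only if the explorers do not jump. Without jumps we find a Lyapunov function. For every positive jump intensity and all values of the other parameters, we construct, in some dimension, a smooth objective with a unique nondegenerate global minimizer and a nonconstant periodic solution. If the jump and diffusion variances differ and the explorers' drift is weak enough, there is an objective for which the hunter circles forever from an open set of initial data, for all $\alpha$ in any prescribed compact interval. These objectives have to depend on the range of $\alpha$: for a fixed objective in our class with a unique global minimizer, all solutions converge once $\alpha$ is large.

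\medskip
{\small\noindent\textbf{\textit{AMS subject classifications.}} 90C26, 60H10, 60J76, 37N40}
\end{abstract}

\section{Introduction}

Many derivative-free optimizers pull a swarm toward an average of its members in which low objective values receive high weight. It is natural to expect such a swarm to move downhill and come to rest. We show that adding position jumps can destroy this behavior, even though every jump is aimed at the weighted average and a hunter that tracks it.

\paragraph{Long-time behavior of consensus dynamics.}
Consensus-based optimization (CBO) was introduced in \cite{PTTM} and analyzed at the mean-field level in \cite{CCTT,FKR}. Variants with jumps are studied in \cite{KST,BIP,AAFH}, which give conditions for approaching a global minimizer. The closest convergence result to ours is that of Fornasier, Huang, Klemenc and Malaspina \cite{FHKM}. For CBO with constant additive noise and large $\alpha$, they prove exponential convergence to a unique Gaussian invariant measure. Their model has neither jumps nor a hunter. Periodic behavior of McKean--Vlasov equations goes back to Scheutzow \cite{Sch}, and oscillations of a descent-ascent flow were recently exhibited in \cite{MP}. We know of no published example for TSO.

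\paragraph{Treasure Search Optimization.}
Sharma \cite{Sha} introduced TSO and proved well-posedness of a smoothed version of its mean-field limit. Under a condition matching the variances of the jumps and of the diffusion, \cite[Theorem~3.1]{Sha} gives, for large $\alpha$, a steady state within $\mathcal O(1/\alpha)$ of the minimizer. Section~4 of that paper links the dynamics formally to a gradient flow, which is exact under a transient alignment condition. Convergence to equilibrium is left open. We determine how far these results can be improved in that direction.

\paragraph{Contributions.} All results concern the mean-field system and objectives that are asymptotically quadratic, in the sense of \eqref{adm}.
\begin{itemize}
\item[(i)] Without explorer jumps, every solution converges to a steady state, for every $\alpha$ (Theorem~\ref{nojump}). With jumps, the same holds if the global minimizer is unique and $\alpha$ exceeds a threshold independent of the initial data (Theorem~\ref{large}).
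\item[(ii)] For every positive jump intensity, every $\alpha$ and all values of the other parameters, some objective has a nonconstant periodic solution (Theorem~\ref{periodic}). This includes the variance-matched case. The objective satisfies all the assumptions of \cite{Sha}. Its dimension depends on the parameters, and we do not claim that these solutions are stable.
\item[(iii)] If the variances differ and the drift is weak relative to both the jump intensity and the hunter's relaxation rate, non-convergence occurs on an open set of initial data, whatever the teleportation times (Theorem~\ref{robust}). One objective works for any prescribed compact interval of $\alpha$.
\end{itemize}
The mechanism in (ii) and (iii) is memory. Explorers that last jumped at different times remember different past positions of the weighted average. An objective can favor explorers of a chosen age, and thereby introduce a delay.

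\paragraph{Organization.}
Section~\ref{s2} represents the explorers' law through their jump histories. Sections~\ref{s3}, \ref{s4} and~\ref{s5} prove (i), (ii) and (iii).

\paragraph{Notation.}
We write $\mathcal P_q$ and $\mathcal W_q$ for the Wasserstein spaces and distances, $\varphi_v$ for the density of $\mathcal N(0,vI)$, and $\mathsf G$ for a standard Gaussian vector. We identify $\C^n$ with $\R^{2n}$, and $x\cdot y$ is the real scalar product. Positive constants $C,c_0$ may change between lines. The weighted average is
\[
\m^\alpha(\mu)=\int xe^{-\alpha f}\der\mu\Big/\int e^{-\alpha f}\der\mu .
\]

\section{The mean-field system}\label{s2}

\subsection{Setting}
The parameters are $\eta_1,\sigma,\sigma_J,\beta,\kappa_1,\kappa_2>0$, $\eta_2,\lambda_J,\lambda_Y\ge0$ and $\phi\in(0,\pi/2)$. Put
\[
a=\eta_1+\eta_2,\qquad c=\cos\phi,\qquad \theta=\frac{\kappa_1}{\kappa_1+\kappa_2},\qquad v_D=\frac{\sigma^2}{2a},\qquad v_J=\sigma_J^2 .
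\]
The variance-matching condition is $v_D=v_J$. The system of \cite[Section~2.1]{Sha} is
\begin{align}
\der X_t&=(\eta_1m_t+\eta_2Y_t-aX_t)\der t+\sigma\der W_t\nonumber\\
&\quad+\int\big[(1-c)(M_t-X_{t^-})+\sigma_J\sqrt{1-c^2}\,z\big]N(\der t,\der z),\label{X}\\
\der Y_t&=\beta(m_t-Y_t)\der t+(m_t-Y_{t^-})\mathbf 1_{\{f(m_t)<f(Y_{t^-})\}}\der N^Y_t.\label{Y}
\end{align}
Here $N$ has intensity $\lambda_J\varphi_1(z)\der z\der t$ and the hunter's clock $N^Y$ has rate $\lambda_Y$. Further, $m_t=\m^\alpha(\mu_t)$ and $M_t=\theta m_t+(1-\theta)Y_t$, where $\mu_t$ is the law of $X_t$ given the clock. We fix a path of the clock throughout, and take $(\mu_0,Y_0)\in\mathcal P_4\times\R^d$.

We call $f$ \emph{admissible} if, for some $L_f$ and some positive definite matrix $H$,
\begin{equation}\label{adm}
|f(x)-f(y)|\le L_f(|x|+|y|)|x-y|,\qquad f(x)=x\cdot Hx+o(|x|^2)\quad(|x|\to\infty).
\end{equation}
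We call $f$ \emph{regular} if it is also smooth and has a unique global minimizer, with positive definite Hessian there. Regular objectives meet all the conditions on $f$ in \cite[Theorems~2.1 and~3.1]{Sha}. The indicator in \eqref{Y} plays no role between rings of the clock. The pathwise construction of \cite[Theorem~2.1]{Sha}, restarted at each ring, therefore gives a unique solution, and $m$ is continuous.

\subsection{History representation}
We sharpen the conditioning argument of \cite[Section~2.2]{Sha}. A \emph{history} is a sequence of jump ages $0\le\tau_1\le\tau_2\le\dots\le\infty$. The space $\mathcal H$ of histories is compact in the product topology. We give it the law of a Poisson process of rate $\lambda_J$, which has full support if $\lambda_J>0$. Set
\[
\ell_i=(1-c)c^{i-1},\qquad \tilde\ell_i=(1-c^2)c^{2(i-1)}.
\]
Both sequences sum to one. Given paths $m,Y$ on $\R$ that are bounded on each $(-\infty,t]$, define
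\begin{align}
p_t&=\int_0^\infty e^{-as}(\eta_1m+\eta_2Y)_{t-s}\der s,&
Z_t&=p_t+\sum_i\ell_ie^{-a\tau_i}(M-p)_{t-\tau_i},\label{Z}\\
Q&=\sum_i\tilde\ell_ie^{-2a\tau_i},& V&=v_D+(v_J-v_D)Q.\label{V}
\end{align}

\begin{lemma}\label{hist}
The measures $\mu_t^*=\E\,\mathcal N(Z_t,VI)$ are the laws of a solution of the linear equation \eqref{X} with inputs $m,Y$. The laws of any other solution with these inputs satisfy
\[
\mathcal W_q(\mu_t,\mu_t^*)\le e^{-at}\mathcal W_q(\mu_0,\mu_0^*),\qquad q=1,2,\quad t\ge0.
\]
Moreover, with $n(s)=\#\{i:\tau_i<s\}$,
\begin{equation}\label{avg}
Z_t=\sum_i\ell_ie^{-a\tau_i}M_{t-\tau_i}+\int_0^\infty e^{-as}c^{n(s)}(\eta_1m+\eta_2Y)_{t-s}\der s .
\end{equation}
This is an average of past values of $m$ and $Y$, in which times before $t-h$ have weight at most $e^{-ah}$.
\end{lemma}
\begin{proof}
Start at time $-\infty$ and condition on the jump times. The solution is then Gaussian, with mean $Z$ and covariance $VI$. Between jumps, $Z-p$ and $V-v_D$ decay at rates $a$ and $2a$. A jump replaces them by
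\[
c(Z-p)+(1-c)(M-p)\quad\text{and}\quad c^2(V-v_D)+(1-c^2)(v_J-v_D).
\]
Summing over jumps gives \eqref{Z} and \eqref{V}. Variation of constants for $Z$ itself gives \eqref{avg}, whose weights form the probability measure $-\der(e^{-as}c^{n(s)})$. Finally, two solutions with the same noise approach each other at rate at least $a$.
\end{proof}

A \emph{steady state} is a pair $(\mu^q,q)$ with $\mu^q=\E\,\mathcal N(q,VI)$ and $q=\m^\alpha(\mu^q)$. We also use four elementary facts.
\begin{itemize}
\item[(F1)] $Y_t$ is an average of $Y_0$ and the values of $m$ on $[0,t]$. For $h\le t$, the point $Y_0$ and the times before $t-h$ have total weight at most $e^{-\beta h}$.
\item[(F2)] The functions $e^{-\alpha f}$ and $xe^{-\alpha f}$ are bounded and Lipschitz. Thus $\m^\alpha$ is $\mathcal W_1$-Lipschitz wherever its denominator is bounded below.
\item[(F3)] If $\pi\propto e^{-\alpha f}\mu$ is a probability measure, then $\alpha\int f\der\pi\le-\log\int e^{-\alpha f}\der\mu$, because relative entropy is nonnegative.
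\item[(F4)] For $t\ge1$, $X_t$ has the law of $X_t'+\sqrt{v_0}\,\mathsf G$ with independent summands, where $v_0=(1-e^{-2a})\min(v_D,v_J)$. Indeed, given the jump times, the noise accumulated since time $0$ is Gaussian with variance at least $v_0$.
\end{itemize}

\section{Convergence to a steady state}\label{s3}
In this section we extend $m$ and $Y$ by zero to negative times.

\subsection{Explorers without jumps}
The Lyapunov function below adds to the free energy of \cite[Section~4]{Sha} a Fenchel--Young gap, a device from nonconvex duality \cite{Tol}. The last step is the standard argument of \L ojasiewicz \cite{Loj}; see \cite{YT} for its use on the related mean shift iteration.

\begin{theorem}\label{nojump}
Let $\lambda_J=0$, let $\alpha>0$ and let $f$ be admissible. For all initial data and every path of the clock, $(\mu_t,Y_t)$ converges in $\mathcal P_2\times\R^d$ to a steady state.
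\end{theorem}
\begin{proof}
We first prove boundedness. Write $|x|_H^2=x\cdot Hx$. For $t\ge1$ we have $X_t=p_t+\Xi_t+\sqrt{v_0}\,\mathsf G$ in law, with $\E|\Xi_t|^2\le C$. Shift the Gaussian by $-\delta p_t$ and apply Jensen's inequality to get
\[
-\log\int e^{-\alpha f}\der\mu_t\le\alpha\,\E f\big((1-\delta)p_t+\Xi_t+\sqrt{v_0}\,\mathsf G\big)+\frac{\delta^2|p_t|^2}{2v_0}.
\]
By (F3) and \eqref{adm}, for every $\varepsilon\in(0,1)$,
\[
(1-\varepsilon)|m_t|_H^2\le\big[(1+\varepsilon)(1-\delta)^2+C\delta^2\big]|p_t|_H^2+C_\varepsilon .
\]
Taking $\delta$ and then $\varepsilon$ small gives $|m_t|_H\le\gamma|p_t|_H+C$ with $\gamma<1$. The point $p$ moves toward an average of $m$ and $Y$, and $Y$ moves toward $m$. Hence all three remain in a large $H$-ball.

Put $v=v_D$ and
\[
\Psi(p)=v\log\int\exp\Big(\frac{x\cdot p}{v}-\frac{|x|^2}{2v}-\alpha f(x)\Big)\der x,\qquad T(p)=\nabla\Psi(p)=\m^\alpha(\mathcal N(p,vI)).
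\]
The function $\Psi$ is analytic and superlinear, with positive definite Hessian. So $T$ is an analytic diffeomorphism of $\R^d$, and the convex conjugate $\Psi^*$ is analytic with gradient $T^{-1}$. Lemma~\ref{hist} and (F2) give $m_t=T(p_t)+\mathcal O(e^{-at})$.

Let $\tilde Y$ start at $Y_0$, solve $\tilde Y'=\beta(T(p)-\tilde Y)$, and jump to $T(p)$ whenever $Y$ teleports. Then $Y_t-\tilde Y_t=\mathcal O(e^{-bt})$ with $b=\min(a,\beta)/2$. Define
\[
L(p,y)=a\Big(\frac{|p|^2}2-\Psi(p)\Big)+\eta_2\big(\Psi(p)+\Psi^*(y)-p\cdot y\big).
\]
Its gradients are $\nabla_pL=ap-\eta_1T(p)-\eta_2y$ and $\nabla_yL=\eta_2(T^{-1}(y)-p)$. Along $(p,\tilde Y)$ we thus have $p'=-\nabla_pL+\mathcal O(e^{-bt})$. Since $T$ is strongly monotone on compact sets, we also have $\nabla_yL\cdot\tilde Y'\le-c_0|\nabla_yL|^2$. The second bracket in $L$ is nonnegative and vanishes at $y=T(p)$, so jumps do not increase $L$. For large $C_0$, the function $\mathcal E_t=L(p_t,\tilde Y_t)+C_0e^{-2bt}$ therefore has no upward jumps and satisfies
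\[
\mathcal E'\le-c_0g^2,\qquad g_t:=|\nabla L(p_t,\tilde Y_t)|+e^{-bt}.
\]
Let $L_\infty$ be its limit. \L ojasiewicz's inequality for analytic functions gives $\vartheta\in[1/2,1)$ such that $|L-L_\infty|^\vartheta\le C|\nabla L|$ at all points of a given compact set where $L$ is close enough to $L_\infty$. For large $t$, it follows that $(\mathcal E-L_\infty)^\vartheta\le Cg$, and so
\[
\frac{\der}{\der t}(\mathcal E-L_\infty)^{1-\vartheta}\le-c_0g.
\]
Thus $g$ is integrable. Since $|p'|\le Cg$, the point $p_t$ converges, and so does $m_t$. If $q$ is the limit of $m_t$, then (F1) and Lemma~\ref{hist} give $Y_t\to q$ and $\mu_t\to\mu^q$. By continuity, $q=\m^\alpha(\mu^q)$.
\end{proof}

\subsection{Large weight parameter}
The next result is a counterpart for TSO, without a rate, of the convergence theorem in \cite{FHKM}. As there, large $\alpha$ produces a contraction.

\begin{theorem}\label{large}
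Let $f$ be admissible with a unique global minimizer $x_{\min}$. There is $\alpha_*$, depending on $f$ and the parameters, such that for $\alpha\ge\alpha_*$ the steady state is unique and every solution converges to it.
\end{theorem}
\begin{proof}
Suppose that $\mu$ is a convolution with $\mathcal N(0,v_0I)$. By Jensen's inequality, its density is at least $c_0\exp(-C\int|x|^2\der\mu)$ near $x_{\min}$. Thus (F3) gives, for every $\varepsilon>0$,
\begin{equation}\label{lap}
\int f\der\pi\le\min f+\varepsilon+\frac{C_\varepsilon}{\alpha}\Big(1+\int|x|^2\der\mu\Big).
\end{equation}
With (F4), this yields $|m_t|\le C+C\alpha^{-1/2}\|X_t\|_{L^2}$ for $t,\alpha\ge1$. Also,
\[
\|X_t\|_{L^2}\le e^{-at}\|X_0\|_{L^2}+C+\|Z_t\|_\infty,
\]
where the supremum is over histories. For large $\alpha$, these two bounds, \eqref{avg} and (F1) show first that $m$ is bounded. They then show that $\limsup|m_t|\le B$, with $B$ independent of $\alpha$ and of the initial data.

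For a function $Z$ of the history with $\|Z\|_\infty\le B+1$, put $\m[Z]=\m^\alpha(\E\,\mathcal N(Z,VI))$. The derivative of $\m[Z]$ in a bounded direction $\Delta$ is
\[
\E_\pi\big[(x-\m[Z])\,\big((x-Z)\cdot\Delta\big)/V\big],
\]
where $\pi$ is now the joint law of the history and the position, tilted by $e^{-\alpha f}$. By \eqref{lap} and uniqueness of the minimizer, $\E_\pi|x-x_{\min}|^2\to0$ as $\alpha\to\infty$, uniformly in $Z$. The Cauchy--Schwarz inequality gives $|\m[Z]-\m[Z']|\le\frac12\|Z-Z'\|_\infty$ for large $\alpha$.

Let $\mathcal K$ be the closed convex hull of the limit points of $m_t$. Then $\operatorname{dist}(Z_t,\mathcal K)\to0$ uniformly in the history, and $m_t-\m[Z_t]\to0$. Hence $\operatorname{diam}\mathcal K\le\frac12\operatorname{diam}\mathcal K$, so $m_t$ converges. We conclude as in Theorem~\ref{nojump}. The contraction applied to constant $Z$ gives uniqueness.
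\end{proof}

\section{Periodic solutions for every positive jump intensity}\label{s4}

\begin{theorem}\label{periodic}
Let $\lambda_J>0$, and let $\alpha>0$ and all other parameters be arbitrary. There are a dimension $d$ and a regular objective on $\R^d$ for which \eqref{X}--\eqref{Y} has a nonconstant periodic solution. The solution is the same for every path of the clock, and its hunter stays at a fixed positive distance from the global minimizer.
\end{theorem}

We prescribe a rotating consensus point and then look for an objective that reproduces it. Subsection~\ref{s41} reduces this to a problem in convex geometry, which Subsections~\ref{s42} and~\ref{s43} solve for $v_D\ne v_J$ and $v_D=v_J$.

\subsection{A convexity criterion}\label{s41}
Write $\R^d=\C^n\times\R^{d'}$ with $d'\ge0$. Given frequencies $\omega_j>0$, let $R_t$ act as $\operatorname{diag}(e^{\ii\omega_jt})$ on $\C^n$ and as the identity on $\R^{d'}$. For $m\in\C^n\setminus\{0\}$, take the inputs
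\[
m_t=R_tm,\qquad Y_t=R_tY,\qquad Y_j=\frac{\beta m_j}{\beta+\ii\omega_j}.
\]
They satisfy $Y_t'=\beta(m_t-Y_t)$, and $\mu^*_t$ is the image of $\mu:=\mu^*_0$ under $R_t$.

A \emph{test weight} is a nonzero, continuous, compactly supported function $w\ge0$ that is invariant under every $R_t$ and every orthogonal map of $\R^{d'}$. Its barycenter $\int xw\der\mu/\int w\der\mu$ lies in $\C^n$. These barycenters form a convex set $\mathcal B$.

\begin{lemma}\label{crit}
If the frequencies are commensurate and $m$ is an interior point of $\overline{\mathcal B}\subset\C^n$, then the conclusion of Theorem~\ref{periodic} holds.
\end{lemma}
\begin{proof}
Choose finitely many test weights $w_i$ such that $m$ is interior to the convex hull of their barycenters. After radial mollification and multiplication by a radial cutoff, we may assume that they are smooth and vanish near the origin and near the sphere $\{|x|=|m|\}$. The vectors $\int(x-m)w_i\der\mu$ span $\C^n$, and some combination of them with coefficients $t_i^0>0$ vanishes.

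Fix $C_1>2\sum t_i^0\|w_i\|_\infty$. Let $\chi\ge0$ be smooth and nonincreasing, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Put
\[
w_*(x)=\varepsilon e^{-|x|^2}+C_1\chi(|x|/\varepsilon).
\]
As $\varepsilon\to0$, $\int(x-m)w_*\der\mu\to0$. So for small $\varepsilon$ there are $t_i\in(0,2t_i^0)$ such that $w=w_*+\sum t_iw_i$ has barycenter exactly $m$.

Set $f=-\alpha^{-1}\log w$. It is smooth, it equals $|x|^2/\alpha$ plus a constant outside a compact set, and it has a unique nondegenerate global minimum at $0$. Thus $f$ is regular. By invariance, $\m^\alpha(\mu^*_t)=m_t$ for all $t$. Since $|Y|<|m|$,
\[
w(Y)\ge w_*(Y)>w_*(m)=w(m).
\]
Hence $f(m_t)>f(Y_t)$ at all times and the hunter never teleports. So $(\mu^*_t,Y_t)$ is the required solution.
\end{proof}

\subsection{Unmatched variances}\label{s42}
Suppose $v_D\ne v_J$. Then $V$ determines $Q$, and many extra coordinates let the objective measure $V$.

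Take $n=2$, $m=(1,1)$ and frequencies $(\omega,\nu\omega)$, with $\nu$ irrational for now. Consider weights $w_1(x)\chi(|y|^2/d')$, where $w_1$ depends only on $(|x_1|,|x_2|)$. Given the history, $|y|^2/d'\to V$ in probability as $d'\to\infty$. The barycenter therefore tends to
\begin{equation}\label{bar}
\frac{\E\big[\chi(V)\int xw_1(x)\varphi_V(x-Z_0)\der x\big]}{\E\big[\chi(V)\int w_1(x)\varphi_V(x-Z_0)\der x\big]},
\end{equation}
provided that the denominator is positive.

Fix $s>0$. Let $\tau^\circ$ be the history with all ages equal to $s/\omega$. Its value of $Q$ is $q=e^{-2as/\omega}$. Put $e^\circ=(e^{-\ii s},e^{-\ii\nu s})$. Choose a continuous $\chi_0\ge0$ such that $\chi_0(V)$ is positive at $Q=q$ and vanishes unless $|Q-q|\le\omega^{-2}$. In \eqref{bar}, take $\chi(V)=\chi_0(V)e^{\rho^2/V}$ and let $w_1$ tend to the uniform measure on $\rho\mathbb T^2$, where $\mathbb T^2=\{|e_1|=|e_2|=1\}$.

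The result is $\rho$ times the mean of $e$ under a probability measure on $\mathbb T^2\times\mathcal H$. This measure is proportional to $\exp(\rho\,e\cdot Z_0/V)$ times a fixed finite measure whose support contains $(e^\circ,\tau^\circ)$. As $\rho\to\infty$, it concentrates on the set $\mathcal S_\omega$ where $|Q-q|\le\omega^{-2}$ and where $e\cdot Z_0/V$ is at least its value at $(e^\circ,\tau^\circ)$ minus $1/\omega$.

We claim that $e\to e^\circ$ uniformly on $\mathcal S_\omega$ as $\omega\to\infty$. Write $s_i=\omega\tau_i$. On $\mathcal S_\omega$ we have $V=v_J+\mathcal O(1/\omega)$. By \eqref{Z},
\[
Z_0=\theta\sum_i\ell_ie^{-as_i/\omega}(e^{-\ii s_i},e^{-\ii\nu s_i})+\mathcal O(1/\omega).
\]
At $(e^\circ,\tau^\circ)$ this gives $e\cdot Z_0=2\theta+\mathcal O(1/\omega)$. Hence, on $\mathcal S_\omega$,
\begin{equation}\label{coh}
\sum_i\ell_i\Big[2-e^{-as_i/\omega}\,e\cdot(e^{-\ii s_i},e^{-\ii\nu s_i})\Big]\le\frac C\omega .
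\end{equation}
Every term is nonnegative, so $\omega(1-e^{-as_i/\omega})\le C/\ell_i$. Any sequence of points with $\omega\to\infty$ thus has a subsequence along which $e$ and each $s_i$ converge to finite limits. In the limit, \eqref{coh} gives $e=(e^{-\ii s_i},e^{-\ii\nu s_i})$ for all $i$. As $\nu$ is irrational, all the $s_i$ have the same limit $s'$. Since $\sum\tilde\ell_i/\ell_i<\infty$, dominated convergence gives
\[
\omega(1-Q)=\sum_i\tilde\ell_i\,\omega(1-e^{-2as_i/\omega})\longrightarrow2as'.
\]
But $|Q-q|\le\omega^{-2}$ forces this limit to be $2as$. So $s'=s$, which proves the claim.

The points $e^\circ$ are dense in $\mathbb T^2$. Choose finitely many whose convex hull has $0$ in its interior. For large $\omega$ and then large $\rho$, the convex hull of the corresponding barycenters has $m$ in its interior. This open condition survives if we successively replace the measure on the torus by a continuous $w_1$, take $d'$ large but finite, and move $\nu$ to a nearby rational. Lemma~\ref{crit} applies.

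\subsection{Matched variances}\label{s43}
Suppose $v_D=v_J=v$. The variance now carries no information, so we recover the history from the explorer's position.

Take $d'=0$ and $\omega_j=j\omega$ for $j\le n$. For amplitudes $L_j>0$, put
\[
\gamma(u)=(L_je^{\ii ju})_{j\le n},\qquad k(u)=\sum_{j\le n}L_j^2\cos ju,\qquad \varkappa=\frac{a\theta}{\eta_1}.
\]
We identify $x\in\C^n$ with the function $x(u)=x\cdot\gamma(u)$. This identifies $\C^n$ with the space $\mathcal T_n$ of real trigonometric polynomials of degree at most $n$ and mean zero. It identifies $\gamma(u_0)$ with $k(\cdot-u_0)$.

Call $x=\xi+\theta\sum_i\ell_ik(\cdot-u_i)$ \emph{attainable} if $\xi\in\mathcal T_n\setminus\{0\}$, $u_1\le0$, and the following hold.
\begin{itemize}
\item[(a)] The measure $A=\sum_i\ell_i\delta_{u_i}$ on $\R/2\pi\mathbb Z$ gives every point other than $u_1$ mass less than $\ell_1$.
\item[(b)] The maximum $\bar\xi$ of $\xi$ is attained exactly on the support of $A$.
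\item[(c)] On $[u_1,\infty)$, the function $t\mapsto\int_0^t(\xi-\varkappa\bar\xi)$ attains its maximum only at $t=0$.
\end{itemize}

\begin{lemma}\label{select}
Suppose that $k$ is interior to the convex hull of the attainable points. Then, for large $\omega$ and then large $\Lambda$, Lemma~\ref{crit} applies to $m=\Lambda\gamma(0)$.
\end{lemma}
\begin{proof}
Fix an attainable $x=\xi+z$, where $z=\theta\int\gamma\der A$. Put $s_i=\omega\tau_i$ and write $Z_{t/\omega}=\Lambda Z(t,s)$. Concentrate test weights on the orbit of $\Lambda x$. This shows that $\overline{\mathcal B}$ contains the mean of $\Lambda R_{-t/\omega}x$ under the probability measure on $(\R/2\pi\mathbb Z)\times\mathcal H$ with density proportional to
\[
\exp\big(-\Lambda^2|x-Z(t,s)|^2/2v\big).
\]
As $\Lambda\to\infty$, this measure concentrates on the minimizers of $|x-Z(t,s)|$. We show that their $t$-coordinates tend to $0$ as $\omega\to\infty$. Applying this to finitely many attainable points proves the lemma.

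Let $\Gamma$ be the primitive of $\gamma$ with mean zero. Put $\Xi=\xi\cdot\Gamma$, $e_i=e^{-as_i/\omega}$ and $b=(1-\theta)\beta-\eta_1$. By \eqref{Z}, uniformly in $(t,s)$,
\[
Z(t,s)=\frac{\eta_1}\omega\Gamma(t)+\sum_i\ell_ie_i\Big(\theta\gamma+\frac b\omega\Gamma\Big)(t-s_i)+\mathcal O(\omega^{-2}).
\]
Since $\xi\cdot z=\theta\bar\xi$, the cost $\mathcal C_\omega=\frac\omega2(|x-Z|^2-|\xi|^2)$ equals
\begin{align*}
\mathcal C_\omega={}&\theta\bar\xi\,\omega\sum_i\ell_i(1-e_i)+\theta\omega\sum_i\ell_ie_i\big(\bar\xi-\xi(t-s_i)\big)+\frac\omega2|z-Z|^2\\
&-\eta_1\Xi(t)-b\sum_i\ell_ie_i\Xi(t-s_i)+\mathcal O(1/\omega).
\end{align*}
The first three terms are nonnegative and the others are bounded. Call $(t,s)$ \emph{compatible} if $\sum\ell_is_i<\infty$ and $\sum\ell_i\delta_{t-s_i}=A$. Compatible pairs exist, even with $s_i\le2\pi i$. At such a pair $z-Z=\mathcal O(1/\omega)$, and so
\[
\mathcal C_\omega\longrightarrow\mathcal C_\infty:=a\theta\bar\xi\sum_i\ell_is_i-\eta_1\Xi(t)-b\int\Xi\der A .
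\]

Take minimizers of $\mathcal C_\omega$ with $\omega\to\infty$. Their costs are bounded, so each $s_i$ is bounded and we may pass to a coordinatewise limit $(t,s)$. The three nonnegative terms give, in turn,
\[
\sum_i\ell_is_i<\infty,\qquad \xi(t-s_i)=\bar\xi\ \text{ for all }i,\qquad \sum_i\ell_i\gamma(t-s_i)=\int\gamma\der A.
\]
The polynomial $\xi$ has at most $n$ maximizers, and the values of $\gamma$ there are affinely independent by the Vandermonde determinant. So the limit is compatible. By Fatou's lemma, it minimizes $\mathcal C_\infty$ among compatible pairs.

By (a), $t=u_1+s_1$ modulo $2\pi$. Changing $t$ and all $s_i$ by the same amount preserves compatibility as long as $s_1\ge0$. Along this family, with $t=u_1+s_1$,
\[
\mathcal C_\infty=\text{const}-\eta_1\int_0^t(\xi-\varkappa\bar\xi).
\]
Condition (c) gives $t=0$.
\end{proof}

The next lemma completes the proof of Theorem~\ref{periodic}.

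\begin{lemma}
For every $\varkappa>0$ and $\theta,c\in(0,1)$, there are $n$ and $L_1,\dots,L_n>0$ such that $k$ is interior to the convex hull of the attainable points.
\end{lemma}
\begin{proof}
\emph{The case $\varkappa\ge1$.} Condition (c) holds automatically when $u_1=0$. Take $L_j=1$ and $n\ge2$ with $c^{n-1}<1-c$. The function $k$ has a unique, nondegenerate maximum at $0$. So every $x$ near $k$ with $x'(0)=0$ is attainable, with $A=\delta_0$ and $\xi=x-\theta k$.

Next take $u_1=0$, distinct $u_2,\dots,u_n\in(0,\pi/n)$, and $u_i=u_n$ for $i>n$. Let
\[
\xi(u)=\text{const}-\prod_{i\le n}\big(1-\cos(u-u_i)\big).
\]
This gives an attainable point with $x'(0)=\theta\sum_i\ell_ik'(-u_i)>0$. Its reflection $x(-u)$ is attainable and has negative derivative at $0$. The attainable set thus contains a neighborhood of $k$ in a hyperplane, and points on both sides of that hyperplane. Hence $k$ is interior to its convex hull.

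\medskip\noindent
\emph{The case $\varkappa<1$.} We use only measures $A=\delta_{-r}$, and take $k$ close to $\cos$.

\emph{Step 1: a point with positive derivative.} Choose a smooth periodic function of mean zero with a unique nondegenerate maximum, equal to $1$, at $-3\pi/2$. Arrange that it exceeds $\varkappa$ on $(-7\pi/4,0)$, lies below $\varkappa$ on $(0,\pi/4)$, and crosses $\varkappa$ transversally. Approximation in $C^2$ and a small translation give a trigonometric polynomial $\xi_0$ of mean zero with the following properties. It has a unique maximum, at $-r_0$ with $r_0$ near $3\pi/2$. The function $\xi_0-\varkappa\bar\xi_0$ changes sign twice per period, downward at $0$.

The integral of $\xi_0-\varkappa\bar\xi_0$ over a period is negative, so (c) holds. Thus $x_0[k]=\xi_0+\theta k(\cdot+r_0)$ is attainable whenever $n\ge\deg\xi_0$. Multiplying $\xi_0$ by a small positive constant, we obtain $x_0[\cos]'(0)>0$.

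Fix a small $\epsilon>0$ and put
\[
g[k]=\frac{k-\epsilon x_0[k]}{1-\epsilon},\qquad g_0=g[\cos].
\]
Then $g_0$ is $C^2$-close to $\cos$, and $g_0'(0)<0$. Fix $0<r_1<r_2$ much smaller still, and put $\psi_i=g_0-\theta\cos(\cdot+r_i)$. These functions are $C^2$-close to $(1-\theta)\cos$ and satisfy
\begin{equation}\label{psi}
\psi_i'<0\text{ on }[-2r_2,0],\qquad \max\psi_i<\frac{\psi_i(0)}\varkappa,\qquad\int_0^t(\psi_i-\psi_i(0))<0\ \text{ for }t>0 .
\end{equation}

\emph{Step 2: splitting $g$ into two attainable points.} We claim that there are $n\ge\deg\xi_0$ and $\rho>0$ with the following property. If $k$ and $g\in\mathcal T_n$ lie within $C^2$-distance $\rho$ of $\cos$ and $g_0$, then $g$ is the midpoint of two attainable points. It suffices to prove this for large $n$ along any sequence with $n\to\infty$, $k\to\cos$ and $g\to g_0$ in $C^2$.

Let $h_i\in\mathcal T_n$ be $\cos^{2n}((u+r_i)/2)$ minus its mean. It tends to $0$ in $L^1$, and in $C^2$ away from $-r_i$. On $I_i=\{|u+r_i|\le n^{-1/2}\}$ we have $h_i''\le-n/10$, and outside $I_i$ we have $h_i\le4/5$. Put
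\[
x_1=g+b_1h_1-b_2h_2,\qquad x_2=g-b_1h_1+b_2h_2 .
\]
Here $(b_1,b_2)$ ranges over a closed square with center $b_i^\circ=\psi_i(0)/\varkappa-\psi_i(-r_i)$. By \eqref{psi}, we can take the square so small that $\psi_i(-r_i)+b_i>\max\psi_i$ on it.

For large $n$, $x_i$ has a unique critical point $-\hat r_i$ in $I_i$. It depends continuously on $(b_1,b_2)$, and $\hat r_i=r_i+\mathcal O(1/n)$. The function $\xi_i=x_i-\theta k(\cdot+\hat r_i)$ is strictly concave on $I_i$. It is also critical at $-\hat r_i$, where its value is $\psi_i(-r_i)+b_i+o(1)$. The other bump enters with a negative sign, so outside $I_i$,
\[
\xi_i\le\max\big\{\psi_i(-r_i)+\tfrac45b_i,\ \max\psi_i\big\}+o(1).
\]
Thus $-\hat r_i$ is the unique global maximizer of $\xi_i$, which is (b). Moreover, uniformly on the square,
\[
\xi_i(0)-\varkappa\bar\xi_i=\varkappa(b_i^\circ-b_i)+o(1).
\]
By the Poincar\'e--Miranda theorem, both left-hand sides vanish at some point of the square. For this choice, $\xi_i\to\psi_i$ in $L^1$, and in $C^1$ near $0$. So \eqref{psi} gives (c) on $[-\hat r_i,2\pi]$. The integral in (c) decreases over each full period, so (c) also holds for larger $t$. Hence $x_1$ and $x_2$ are attainable, which proves the claim.

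\emph{Step 3: conclusion.} With $n$ and $\rho$ from Step~2, take $L_1=1$ and $L_2,\dots,L_n>0$ small. Then $g[k]$ is interior to the convex hull of the attainable points. So is $k=\epsilon x_0[k]+(1-\epsilon)g[k]$.
\end{proof}

\section{Rotation from an open set of initial data}\label{s5}

\begin{theorem}\label{robust}
Let $v_D\ne v_J$ and put $r=\sqrt{3v_J}$. There is $\varepsilon_0=\varepsilon_0(\phi,v_D,v_J)>0$ such that the following holds whenever $a\le\varepsilon_0\min(\beta,\lambda_J)$.

For any $0<\alpha_0\le\alpha_1$, there are a dimension $d$, a regular objective minimized at $0$, and a nonempty set $\mathcal U\subset\mathcal P_4\times\R^d$ that is open for the $\mathcal W_1$ and Euclidean distances, with this property. For all $\alpha\in[\alpha_0,\alpha_1]$, all initial data in $\mathcal U$ and every path of the clock, the first two coordinates of $Y_t$ eventually stay in the annulus $\{r/2\le|x|\le2r\}$ and go around it infinitely often.

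If several global minimizers are allowed, one admissible objective works for all $\alpha\ge\alpha_0$, with $\mathcal U$ depending on $\alpha$.
\end{theorem}

The last assertion shows that uniqueness of the minimizer cannot be dropped from Theorem~\ref{large}. We prove the theorem by making TSO imitate a delay equation. Rotating waves are a familiar feature of such equations \cite{YG}, but we need an estimate that tolerates errors at all times.

\subsection{A delay equation}
Let $w_1(x)=|x|^2e^{-|x|^2/4v_J}$ on $\C$. Define
\[
J_v(z)=\int w_1(x)\varphi_v(x-z)\der x,\qquad T_v(z)=\frac1{J_v(z)}\int xw_1(x)\varphi_v(x-z)\der x.
\]
We omit the index when $v=v_J$. A Gaussian integration gives
\[
J(z)\propto(|z|^2+r^2)e^{-|z|^2/6v_J},\qquad T(z)=\Big(\frac23+\frac{2v_J}{|z|^2+r^2}\Big)z .
\]
In the radial variable, $T(r)=r$, $T'(r)=2/3$ and $J'(r)=0$. For a probability density $K$, put
\[
\mathcal D[m]_t=\frac{\int K(s)J(m_{t-s})T(m_{t-s})\der s}{\int K(s)J(m_{t-s})\der s}.
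\]

\begin{lemma}\label{delay}
There are $\delta\in(0,1)$ and a $C^1$ probability density $K$ supported in $[2\pi-\delta,2\pi+\delta]$ with the following property. Let $m$ be measurable, with $m_t=re^{\ii t}$ for $t<0$ and $|m_t-\mathcal D[m]_t|\le\delta^3$ on $[0,t_*]$. Then, for times up to $t_*$,
\[
m_t=\rho_te^{\ii(t+\psi_t)},\qquad|\rho_t-r|\le r/4,\qquad|\psi_t-\psi_{t'}|\le\delta\ \text{ if }|t-t'|\le2\delta .
\]
\end{lemma}
\begin{proof}
Let $K_0$ be the Gamma density with large integer shape $n$ and mean $2\pi$, and let $\delta=n^{-2/5}$. Its standard deviation is $2\pi n^{-1/2}$. By the Chernoff bound, we can choose $K$ as in the statement with $\int(1+s)|K-K_0|\der s\le\delta^3$. With $z_j=e^{2\pi\ii j/n}$, the renewal density of $K_0$ is
\[
u(t)=\sum_{l\ge1}K_0^{*l}(t)=\frac1{2\pi}\sum_{j=0}^{n-1}z_je^{-n(1-z_j)t/2\pi},\qquad t\ge0.
\]
In particular, $u(0)=0$ and
\[
\|u'\|_{L^1}\le\frac1{2\pi}\sum_{j=1}^{n-1}\frac1{\sin(\pi j/n)}\le Cn\log n .
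\]

We prove the assertion, with the stronger bound $|\rho_t-r|\le C_1\delta^2$, by induction over time intervals of length one. We choose $C_1$ first and then $n$. For $t<0$ take $\psi_t=0$. Suppose that the bounds hold before $t_0$, and let $t\in[t_0,t_0+1)$. For $s$ in the support of $K$,
\[
m_{t-s}=\rho_{t-s}e^{\ii(t+\psi_{t-2\pi})}e^{\ii\vartheta_s},\qquad\vartheta_s=2\pi-s+\psi_{t-s}-\psi_{t-2\pi},\qquad|\vartheta_s|\le2\delta .
\]
Also $J(m_{t-s})=J(r)(1+\mathcal O(C_1^2\delta^4))$ and $|T(\rho_{t-s})-r|\le\frac34C_1\delta^2$. Expanding $e^{\ii\vartheta_s}$ gives $|\rho_t-r|\le(\frac34C_1+C)\delta^2$, with $C$ independent of $C_1$. This closes the radial bound for $C_1\ge4C$. The same expansion lets us define the phase so that
\[
\psi_t=\psi_{t-2\pi}+\int K(s)\vartheta_s\der s+\mathcal O(\delta^3).
\]
Thus $\psi_t=\psi_{t-2\pi}+\mathcal O(\delta)$ on the new interval. With the induction hypothesis, this gives $|\vartheta_s|\le C(1+s)$ for all $s\ge0$. We may therefore replace $K$ by $K_0$. Since $K_0$ has mean $2\pi$, we obtain $\psi=K_0*\psi+e$ up to time $t_0+1$, where $|e|\le C\delta^3$ and $e=0$ at negative times. Hence $\psi=e+u*e$. For $|t-t'|\le2\delta$,
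\[
|\psi_t-\psi_{t'}|\le C\delta^3(1+\delta n\log n)\le\delta
\]
when $n$ is large, because $\delta^3n\log n=n^{-1/5}\log n\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{robust}}
Fix $\delta$ and $K$ from Lemma~\ref{delay}, and write $\lambda=\lambda_J$. Rescaling time leaves $v_D$ and $v_J$ unchanged. We may thus assume $a\le\varepsilon$ and $\beta,\lambda\ge1/\varepsilon$, where $\varepsilon=\sqrt{\varepsilon_0}$. Below, $o(1)$ denotes a quantity that tends to $0$ with $\varepsilon$, uniformly in time, in the solution and in all parameters other than $\phi,v_D,v_J$.

\paragraph{The weight.}
Define an effective age $S$ by $Q=e^{-2aS}$. Since $v_D\ne v_J$, it is a function of $V$. So
\[
\chi(V)=\lambda^{-1}e^{\lambda S}K(S)
\]
defines a compactly supported $C^1$ function $\chi$. On $\C\times\R^{d'}$, with $d'$ to be chosen, put
\begin{equation}\label{w}
w(x,y)=w_1(x)\bigg[\chi\Big(\frac{|y|^2}{d'}\Big)+\frac{\varepsilon\,e^{-|y|^2/2}}{\E(1+V)^{-d'/2}}\bigg].
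\end{equation}
The first term selects explorers of age near $2\pi$. The second keeps the $y$-coordinate from drifting.

Prescribe the past $m_t=Y_t=(re^{\ii t},0)$ for $t<0$, which defines $\mu_0^*$. Let $\Omega=\{|x|\le2r,\ |y|\le1\}$. The set $\mathcal U$ will consist of the data with $Y_0$ interior to $\Omega$ and $\mathcal W_1(\mu_0,\mu_0^*)$ small. Let $t_*$ be the first time at which $m_t$ is not interior to $\Omega$. For $t\le t_*$, both $Y_t$ and $Z_t$ lie in $\Omega$. Superscripts $x,y$ denote components.

\paragraph{The objective.}
Consider the Gaussian densities with mean in $\Omega$ and variance between $v_D$ and $v_J$, together with their products with the coordinate functions. They form a compact subset of $L^1$. The function $w/\|w\|_\infty$ is a weak-$*$ limit in $L^\infty$ of indicators of finite unions $E$ of closed cubes, which we may take to contain a neighborhood of $0$. This convergence is uniform on compact subsets of $L^1$.

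Choose a smooth $g\ge0$ that has zero set $E$ and equals $|\cdot|^2$ outside a compact set, and put
\[
f=\Lambda g+\iota|\cdot|^2 .
\]
For $\iota>0$ this is regular, with minimizer $0$. As $\Lambda\to\infty$ and $\iota\to0$, $e^{-\alpha f}$ tends boundedly and pointwise to $\mathbf 1_E$, uniformly for $\alpha\in[\alpha_0,\alpha_1]$. For $\iota=0$, the objective is admissible and the convergence is uniform for $\alpha\ge\alpha_0$.

By Lemma~\ref{hist} and (F2), once $w$ is fixed we can therefore choose $f$ and then $\mathcal U$ so that $m_t$ is as close as we wish to the barycenter of $w\mu_t^*$, for all $t\le t_*$. We use this with an error much smaller than $\varepsilon$.

\paragraph{The selected histories.}
Write $S=\tau_1+D$. The variable $D$ depends only on the gaps $\tau_i-\tau_{i-1}$ with $i\ge2$. Jensen's inequality gives
\[
0\le\lambda D\le\lambda\sum_i\tilde\ell_i(\tau_i-\tau_1)=\sum_{i\ge2}c^{2(i-1)}\lambda(\tau_i-\tau_{i-1})=:\Theta .
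\]
The variables $\lambda(\tau_i-\tau_{i-1})$ are independent standard exponentials, so $\E e^\Theta=\prod_{j\ge1}(1-c^{2j})^{-1}<\infty$. Let $\tilde\E$ denote expectation over the gaps under the law tilted by $e^{\lambda D}$. Its density is at most $e^\Theta$, so $D$ and each gap are $o(1)$ in probability under this law. Integrating over $\tau_1$ gives, for every bounded function $F$ of the history,
\begin{equation}\label{tilt}
\E[\chi(V)F]=\E[e^{\lambda D}]\ \tilde\E\int_0^\infty K(\tau_1+D)F\der\tau_1 .
\end{equation}
In particular, $1/2\le\E\chi(V)\le C$ for small $\varepsilon$.

\paragraph{The extra coordinates.}
Let $y=z+\sqrt V\mathsf G$ with $|z|\le1$. As $d'\to\infty$, uniformly in $z$ and $V$,
\begin{gather*}
\E_{\mathsf G}\,\chi(|y|^2/d')\to\chi(V),\\
\E_{\mathsf G}\big[(y-z)\chi(|y|^2/d')\big]=\frac{2V}{d'}\E_{\mathsf G}\big[y\chi'(|y|^2/d')\big]\to0 .
\end{gather*}
So the first term of \eqref{w} has $\mu_t^*$-mass of order one. The norm of its $y$-barycenter is at most $1$ plus a quantity tending to $0$ as $d'\to\infty$. The second term has mass between $\varepsilon/C$ and $C\varepsilon$, and its $y$-barycenter has norm at most $1/(1+\min(v_D,v_J))$. Taking $d'$ large, we obtain $|m_t^y|<1$ for $t\le t_*$, and
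\begin{equation}\label{mx}
m_t^x=\frac{\E[\chi(V)J_V(Z_t^x)T_V(Z_t^x)]}{\E[\chi(V)J_V(Z_t^x)]}+o(1).
\end{equation}

\paragraph{Reduction to the delay equation.}
Apply \eqref{tilt} to \eqref{mx}. On the support of the integrand, $\tau_1\le8$ and $V=v_J+\mathcal O(a)$. Put $\zeta_u=\sum_i\ell_iM^x_{u-(\tau_i-\tau_1)}$. By \eqref{avg},
\[
|Z_t^x-\zeta_{t-\tau_1}|\le C\sum_i\ell_i(1-e^{-a\tau_i}),
\]
which is $o(1)$ in $\tilde\E$-mean. Since $D$ is $o(1)$ in probability, we get
\begin{equation}\label{smooth}
m_t^x=\frac{\int K(s)\,\tilde\E[J(\zeta_{t-s})T(\zeta_{t-s})]\der s}{\int K(s)\,\tilde\E[J(\zeta_{t-s})]\der s}+o(1).
\end{equation}
The fraction is Lipschitz in $t$, because $K$ is $C^1$ and $|\zeta|\le2r$. Thus $|m^x_t-m^x_{t'}|\le C|t-t'|+o(1)$ on $[0,t_*]$. By (F1), whatever teleportations occur,
\begin{equation}\label{track}
Y_t^x=m_t^x+o(1)\qquad\text{for }\sqrt\varepsilon\le t\le t_* .
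\end{equation}
It follows that $\tilde\E|\zeta_u-m_u^x|=o(1)$ for all $u\le t_*$ outside $[0,2\sqrt\varepsilon]$. Substituting in \eqref{smooth} gives $m_t^x=\mathcal D[m^x]_t+o(1)$ on $[0,t_*]$.

Choose $\varepsilon$ so small that this error is at most $\delta^3$. Lemma~\ref{delay} gives $|m^x_t|\le5r/4$ up to time $t_*$. Since also $|m_t^y|<1$, we conclude that $t_*=\infty$. The same lemma keeps $|m_t^x|$ in $[3r/4,5r/4]$ and shows that its phase $t+\psi_t$ increases by at least $\delta$ over every interval of length $2\delta$. By \eqref{track}, the hunter follows it around the annulus forever. \qed

\section{Concluding Remarks}
Theorems~\ref{nojump} and~\ref{periodic} show that $\lambda_J=0$ is necessary and sufficient for convergence on all admissible objectives at a given $\alpha$. In particular, once the explorers jump, no choice of the other parameters, including variance matching, gives TSO a strict Lyapunov function for every objective. This leaves \cite[Theorem~3.1]{Sha} intact, and Theorem~\ref{large} shows that its steady state attracts all solutions when $f$ is regular and $\alpha$ is large.

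Three questions remain open. We have not found the least dimension in which periodic solutions occur. We do not know whether non-convergence can occur on an open set when $v_D=v_J$. Finally, our constructions give most of the weight to rare explorers, and we have not estimated how large a finite swarm must be to display the rotation.

\small
\begin{thebibliography}{FHKM26}
\bibitem[AAFH26]{AAFH} P. Aceves-Sanchez, G. Albi, F. Ferrarese and M. Herty. Consensus-based optimization with $\alpha$-stable jump processes. arXiv:2604.05626, 2026.
\bibitem[BIP25]{BIP} G. Borghi, H. Im and L. Pareschi. Swarm-based optimization with jumps: a kinetic BGK framework and convergence analysis. arXiv:2507.00871, 2025.
\bibitem[CCTT18]{CCTT} J. A. Carrillo, Y.-P. Choi, C. Totzeck and O. Tse. An analytical framework for consensus-based global optimization method. \emph{Math. Models Methods Appl. Sci.} 28, 2018.
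\bibitem[FHKM26]{FHKM} M. Fornasier, H. Huang, J. Klemenc and G. Malaspina. From consensus-based optimization to evolution strategies: proof of global convergence. arXiv:2602.11677, 2026.
\bibitem[FKR24]{FKR} M. Fornasier, T. Klock and K. Riedl. Consensus-based optimization methods converge globally. \emph{SIAM J. Optim.} 34, 2024.
\bibitem[KST23]{KST} D. Kalise, A. Sharma and M. V. Tretyakov. Consensus-based optimization via jump-diffusion stochastic differential equations. \emph{Math. Models Methods Appl. Sci.} 33, 2023.
\bibitem[\L oj63]{Loj} S. \L ojasiewicz. Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In \emph{Les \'Equations aux D\'eriv\'ees Partielles}, CNRS, 1963.
\bibitem[MP26]{MP} J.-C. Mourrat and L. Pillaud-Vivien. Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134, 2026.
\bibitem[PTTM17]{PTTM} R. Pinnau, C. Totzeck, O. Tse and S. Martin. A consensus-based model for global optimization and its mean-field limit. \emph{Math. Models Methods Appl. Sci.} 27, 2017.
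\bibitem[Sch85]{Sch} M. Scheutzow. Noise can create periodic behavior and stabilize nonlinear diffusions. \emph{Stochastic Process. Appl.} 20, 1985.
\bibitem[Sha26]{Sha} A. Sharma. Treasure Search Optimization. arXiv:2607.16863, 2026.
\bibitem[Tol78]{Tol} J. F. Toland. Duality in nonconvex optimization. \emph{J. Math. Anal. Appl.} 66, 1978.
\bibitem[YG17]{YG} S. Yanchuk and G. Giacomelli. Spatio-temporal phenomena in complex systems with time delays. \emph{J. Phys. A} 50, 2017.
\bibitem[YT23]{YT} R. Yamasaki and T. Tanaka. Convergence analysis of mean shift. arXiv:2305.08463, 2023.
\end{thebibliography}
\end{document}
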